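\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathrm{D}(I)}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mJ}{\mathsf{J}}
\newcommand{\mT}{\mathsf{T}}
\newcommand{\mU}{\mathsf{U}}
\newcommand{\mV}{\mathsf{V}}
\newcommand{\mW}{\mathsf{W}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}

\title{A short proof of the matching moment property\\
of the $\ast$-Lanczos algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ast$-Lanczos algorithm of Giscard and Pozza reduces a non-autonomous
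linear differential system to a tridiagonal one. It rests on their
\emph{matching moment property}: if no breakdown prevents the construction of
the $n\times n$ tridiagonal matrix, then this matrix reproduces the first $2n$
$\ast$-moments of the input. In this paper, we derive the property directly
from the definition of the algorithm by a single induction. The proof uses no
polynomials, sesquilinear forms or Krylov subspaces. Nor does it presuppose
that the Lanczos vectors are biorthogonal, since this is a special case of the
identity being proved.
\end{abstract}

\section{Introduction}

Let $\widetilde{\mA}(t')$ be an $N\times N$ matrix whose entries are smooth
functions on an interval $I\subseteq\mathbb{R}$. Its time-ordered exponential
$\mU(t',t)$ is the propagator of the system
\begin{equation}\label{eq:ode}
 \frac{d}{dt'}\mU(t',t)=\widetilde{\mA}(t')\,\mU(t',t),
 \qquad \mU(t,t)=\Id,\qquad t'\geq t.
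\end{equation}
Such propagators describe, for instance, the evolution of driven quantum
systems, and they are seldom available in closed form \cite{Blanes2009}.
Often only a bilinear form $\bw^H\mU(t',t)\,\bv$ is wanted, and it is then
natural to replace \eqref{eq:ode} by a smaller system.

Giscard and Pozza \cite{GisPoz23} do so by running a Lanczos process in a
non-commutative ring of distributions, whose product is denoted by $\ast$. The
inputs are $\mA=\widetilde{\mA}(t')\Theta(t'-t)$, with $\Theta$ the Heaviside
function, and constant vectors with $\bw^H\bv=1$. The process divides by
certain coefficients $\beta_k$, and it yields an $n\times n$ tridiagonal
matrix $\mT_n$ provided that $\beta_1,\dots,\beta_{n-1}$ are
$\ast$-invertible. The main theorem of \cite{GisPoz23}, the \emph{Matching
Moment Property}, asserts that in this case
\[
 \bw^H(\mA^{\ast p})\,\bv=\be_1^H(\mT_n^{\ast p})\,\be_1,
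 \qquad p=0,\dots,2n-1.
\]

Here we give a simpler proof of this theorem, with no additional hypothesis.
We compare $\bw_i^H\ast\mA^{\ast p}\ast\bv_j$, where $\bw_i,\bv_j$ are Lanczos
vectors, with the corresponding entry of $\mT_n^{\ast p}$, and we sort the
differences by their degree $i+p+j$. Once the differences of lower degree
vanish, those of degree $d$ coincide up to invertible factors. For
$1\leq d\leq 2n-1$, one of them is zero by the definition of the $d$th
coefficient in the list
$\alpha_0,\beta_1,\alpha_1,\dots,\beta_{n-1},\alpha_{n-1}$ computed by the
algorithm. Hence all of them are zero.

\subsection{Existing proofs: Biorthonormal polynomials}

The argument of \cite[Sections 2.2 and 2.3]{GisPoz23} starts with the
biorthogonalization of two $\ast$-Krylov subspaces. It then introduces
$\ast$-polynomials, two $\ast$-sesquilinear forms attached to $\mA$ and
$\mT_n$, and two families of polynomials that are biorthonormal for the first
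form. One lemma shows that these families are biorthonormal for the second
form too. Another deduces that the two forms have the same moments up to order
$2n-1$. Cipolla, Pozza, Redivo-Zaglia and Van Buggenhout follow the same plan
for a tensor version of the algorithm \cite[Appendix A.2]{CipEtAl22}. The
scalar theory behind both proofs is that of formal orthogonal polynomials and
Gauss quadrature; see \cite{PozPraStr17}.

The second of these lemmas is the closest antecedent of our proof. We borrow
from it the idea that each coefficient accounts for one further moment, after
a product of the $\beta_k$ has been cancelled. Our observation is that this
idea works on its own: the orthogonality theory that precedes it can be left
out.

\subsection{The non-Hermitian Lanczos algorithm: The projection argument}

For a constant matrix $\mA$ and the ordinary product, there is a well-known
proof by projection that avoids polynomials; see \cite{VilSke87,Str09}, and
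\cite{Saa92,BaiYe98} for related matrix arguments. It carries over to the
$\ast$-product, and it is the shortest earlier route known to us. With
$\mV_n,\mW_n$ the Lanczos bases and $\mJ_n$ the tridiagonal matrix, its steps
are the following.
\begin{enumerate}
 \item Prove $\mW_n^H\mV_n=\Id$ by induction, testing each new vector against
 the last, the next-to-last and the older vectors of the other family, and
 checking the normalization. Deduce $\mJ_n=\mW_n^H\mA\mV_n$.
 \item Prove $\mA^b\bv=\mV_n\mJ_n^b\be_1$ for $b\leq n-1$ by another
 induction, using the band structure of the powers of $\mJ_n$.
 \item Prove in the same way that $\bw^H\mA^a=\be_1^H\mJ_n^a\mW_n^H$ for
 $a\leq n-1$.
 \item Combine these identities by writing $\mA^p=\mA^a\mA\mA^b$.
\end{enumerate}
Steps 2--4 are brief, but they depend on Step 1. The single induction of
Section~\ref{sec:proof} replaces all four steps. It treats all pairs of
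Lanczos vectors alike and needs no information on the zero pattern of the
powers of $\mT_n$.

Our proof also has classical precedents. Running a three-term recurrence
through a table of mixed moments is the principle of the Chebyshev algorithm
\cite{Gau04}. Recurrences for the inner products of Lanczos vectors are
central to Paige's rounding error analysis \cite{Pai76}. In the real symmetric
case, Knizhnerman \cite{Kni96} showed that Chebyshev moments are still matched
approximately when rounding errors destroy orthogonality; see also
\cite{CheTro23}. We are not aware of an earlier proof that obtains
biorthogonality and moment matching together by induction on the total degree.

\subsection{Outline}

Section~\ref{sec:product} recalls the $\ast$-product, and
Section~\ref{sec:process} gives the algorithm and states
Theorem~\ref{thm:mmp}. The whole proof is in Section~\ref{sec:proof} and
relies on nothing that comes later. Section~\ref{sec:related} recovers some
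known properties of the algorithm as consequences, and
Section~\ref{sec:examples} illustrates the induction. Discretized versions are
discussed in Section~\ref{sec:outlook}, before the closing remarks of
Section~\ref{sec:conc}.

\section{The $\ast$-Lanczos Algorithm}

\subsection{The $\ast$-product and $\ast$-moments}\label{sec:product}

We keep the setting of \cite{GisPoz23}. Let $\D$ be the set of finite sums
\[
 f(t',t)=\widetilde f(t',t)\,\Theta(t'-t)
 +\sum_{i=0}^{m}\widetilde f_i(t',t)\,\delta^{(i)}(t'-t),
\]
where $\widetilde f,\widetilde f_0,\dots,\widetilde f_m$ are smooth on $I^2$
and $\delta^{(i)}$ denotes the $i$th derivative of the Dirac delta. These are
kernels of integro-differential operators, and composing the operators gives
the product
\[
 (f\ast g)(t',t):=\int_{-\infty}^{\infty}f(t',\tau)\,g(\tau,t)\,\mathrm{d}\tau .
\]
With this product, $\D$ is an associative ring with identity
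$1_\ast:=\delta(t'-t)$; see \cite{GisPoz20,RycBouGis23}. We use no other
property of $\D$.

Matrices and vectors over $\D$ are multiplied by the usual row-by-column rule.
For a square matrix $\mA$, we write $\mA^{\ast p}$ for its $p$th power, with
$\mA^{\ast0}=\Id_\ast:=\Id\,1_\ast$. Given constant vectors $\bw,\bv$, the
element $\bw^H(\mA^{\ast p})\,\bv$ of $\D$ is the \emph{$p$th $\ast$-moment}.
Moments matter for \eqref{eq:ode} because, if $\widetilde{\mA}$ is bounded on
$I$ and $\mA=\widetilde{\mA}(t')\Theta(t'-t)$, then
$\mU=\Theta\ast\sum_{p\geq0}\mA^{\ast p}$ \cite{Giscard2015}.

\subsection{Setting up the $\ast$-Lanczos process}\label{sec:process}

Table~\ref{algo} gives the algorithm of \cite{GisPoz23}. In that paper the
first pass is written separately, with
$\beta_1=\bw^H\mA^{\ast2}\bv-\alpha_0^{\ast2}$. This is our formula for
$\beta_1$ once $\bw_1^H=\bw^H\mA-\alpha_0\bw^H$ is substituted.

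\begin{table}[ht]
\centering
\fbox{\parbox{0.9\textwidth}{
\smallskip
\underline{Input:} $\mA=\widetilde{\mA}(t')\Theta(t'-t)\in\D^{N\times N}$ and
$\bv,\bw\in\mathbb{C}^N$ with $\bw^H\bv=1$.
\begin{align*}
 &\text{Set } \bv_{-1}=0,\quad \bw_{-1}^H=0,\quad \beta_0=0,\quad
   \bv_0=\bv\,1_\ast,\quad \bw_0^H=\bw^H1_\ast.\\
 &\text{For } k=0,1,\dots\\
 &\qquad \alpha_k=\bw_k^H\ast\mA\ast\bv_k,\\
 &\qquad \bw_{k+1}^H=\bw_k^H\ast\mA-\alpha_k\ast\bw_k^H
   -\beta_k\ast\bw_{k-1}^H,\\
 &\qquad \widehat{\bv}_{k+1}=\mA\ast\bv_k-\bv_k\ast\alpha_k-\bv_{k-1},\\
 &\qquad \beta_{k+1}=\bw_{k+1}^H\ast\mA\ast\bv_k,\\
 &\qquad \text{stop if $\beta_{k+1}$ has no $\ast$-inverse (breakdown)},\\
 &\qquad \bv_{k+1}=\widehat{\bv}_{k+1}\ast\beta_{k+1}^{\ast-1}.
\end{align*}}}
\caption{The $\ast$-Lanczos algorithm of Giscard and Pozza.}\label{algo}
\end{table}

Fix $n\geq1$ and suppose that $\beta_1,\dots,\beta_{n-1}$ are
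$\ast$-invertible. Rearranging the updates in the table gives, for
$0\leq k\leq n-2$,
\begin{subequations}\label{eq:rec}
\begin{align}
 \bw_k^H\ast\mA&=\bw_{k+1}^H+\alpha_k\ast\bw_k^H+\beta_k\ast\bw_{k-1}^H,
 \label{eq:rec:w}\\
 \mA\ast\bv_k&=\bv_{k+1}\ast\beta_{k+1}+\bv_k\ast\alpha_k+\bv_{k-1}.
 \label{eq:rec:v}
\end{align}
\end{subequations}
The coefficients
\begin{equation}\label{eq:coeff}
 \alpha_k=\bw_k^H\ast\mA\ast\bv_k\quad(0\leq k\leq n-1),\qquad
 \beta_k=\bw_k^H\ast\mA\ast\bv_{k-1}\quad(1\leq k\leq n-1)
\end{equation}
are collected in the matrix
\[
 \mT_n:=\begin{bmatrix}
  \alpha_0&1_\ast&&\\
  \beta_1&\alpha_1&\ddots&\\
  &\ddots&\ddots&1_\ast\\
  &&\beta_{n-1}&\alpha_{n-1}
 \end{bmatrix}.
\]
We number its rows and columns from $0$ to $n-1$, like the Lanczos vectors.
Thus $(\mT_n)_{k,k}=\alpha_k$ and $(\mT_n)_{k,k-1}=\beta_k$, while
$\be_1^H(\mT_n^{\ast p})\,\be_1=(\mT_n^{\ast p})_{0,0}$ for
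$\be_1=(1,0,\dots,0)^H$.

\begin{theorem}[Matching Moment Property]\label{thm:mmp}
Let $\mA,\bw,\bv$ be as in Table~\ref{algo}, and assume that
$\beta_1,\dots,\beta_{n-1}$ are $\ast$-invertible. Then, for
$0\leq i,j\leq n-1$ and $p\geq0$,
\begin{equation}\label{eq:mixed}
 \bw_i^H\ast\mA^{\ast p}\ast\bv_j=(\mT_n^{\ast p})_{i,j}
 \qquad\text{whenever}\quad i+p+j\leq 2n-1.
\end{equation}
In particular, taking $i=j=0$,
\begin{equation}\label{eq:mmp}
 \bw^H(\mA^{\ast p})\,\bv=\be_1^H(\mT_n^{\ast p})\,\be_1,
 \qquad p=0,\dots,2n-1.
\end{equation}
\end{theorem}

\begin{rem}
Eq.~\eqref{eq:mmp} is the theorem of \cite{GisPoz23}. The hypothesis says only
that the algorithm runs long enough to define $\mT_n$. Sufficient conditions
for this are a separate matter, studied in \cite{GisPoz20,GisPoz21}.
\end{rem}

\subsection{Matching $\ast$-moments through induction on the degree}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:mmp}]
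For $0\leq i,j\leq n-1$ and $p\geq0$, consider the \emph{defect}
\[
 E(i,p,j):=\bw_i^H\ast\mA^{\ast p}\ast\bv_j-(\mT_n^{\ast p})_{i,j},
\]
and call $i+p+j$ its \emph{degree}. Terms with an index $-1$ are read as zero.
Expand the first term of $E(i,p+1,j)$ by \eqref{eq:rec:w}, and the second by
$\mT_n^{\ast(p+1)}=\mT_n\ast\mT_n^{\ast p}$. Both expansions have the entries
of row $i$ of $\mT_n$ as coefficients, so for $i\leq n-2$,
\begin{equation}\label{eq:left}
 E(i,p+1,j)=E(i+1,p,j)
 +\big[\alpha_i\ast E(i,p,j)+\beta_i\ast E(i-1,p,j)\big].
\end{equation}
Likewise, \eqref{eq:rec:v} and $\mT_n^{\ast(p+1)}=\mT_n^{\ast p}\ast\mT_n$
give, for $j\leq n-2$,
\begin{equation}\label{eq:right}
 E(i,p+1,j)=E(i,p,j+1)\ast\beta_{j+1}
 +\big[E(i,p,j)\ast\alpha_j+E(i,p,j-1)\big].
\end{equation}

We show by induction on $d\leq 2n-1$ that all defects of degree $d$ vanish.
For $d=0$, this is the assumption $\bw^H\bv=1$. Let $d\geq1$, and suppose that
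all defects of degree less than $d$ vanish. Then the brackets in
\eqref{eq:left} and \eqref{eq:right} are zero whenever the left-hand side has
degree $d$. Given any defect $E(i,p,j)$ of degree $d$, we apply
\eqref{eq:left} $i$ times and then \eqref{eq:right} $j$ times to get
\begin{equation}\label{eq:chain}
 E(0,d,0)=E(i,d-i,0)=E(i,p,j)\ast\beta_j\ast\cdots\ast\beta_1,
\end{equation}
an empty product being $1_\ast$. Since $\beta_1,\dots,\beta_{n-1}$ are
$\ast$-invertible, all defects of degree $d$ vanish as soon as one of them
does. One of them does, by the definition \eqref{eq:coeff} of the
coefficients:
\[
 E(k,1,k)=0\quad\text{if } d=2k+1,\qquad\qquad
 E(k,1,k-1)=0\quad\text{if } d=2k,
\]
where $k\leq n-1$ because $d\leq 2n-1$.
\end{proof}

\section{Biorthogonality, breakdown, and related properties}
\label{sec:related}

The facts in this section are known from \cite{GisPoz23,GisPoz21}. We include
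them to show that they follow quickly from the same induction. Set
$\mV_n:=[\bv_0,\dots,\bv_{n-1}]$, and let $\mW_n^H$ be the matrix with rows
$\bw_0^H,\dots,\bw_{n-1}^H$. Under the hypothesis of Theorem~\ref{thm:mmp},
the algorithm also defines $\bw_n^H$, $\widehat{\bv}_n$ and $\beta_n$.

\subsection{Biorthogonality and the moment of order $2n$}

For $p=0$ and $p=1$, the degree condition in \eqref{eq:mixed} holds for all
$0\leq i,j\leq n-1$. Therefore the two identities from which the earlier
proofs start,
\begin{equation}\label{eq:biorth}
 \mW_n^H\ast\mV_n=\Id_\ast,\qquad \mW_n^H\ast\mA\ast\mV_n=\mT_n,
\end{equation}
are special cases of Theorem~\ref{thm:mmp}. Going one degree further recovers
a formula used in \cite[Section 3.4]{GisPoz21}.

\begin{prop}\label{prop:next}
Under the assumptions of Theorem~\ref{thm:mmp},
\[
 \bw^H(\mA^{\ast 2n})\,\bv-\be_1^H(\mT_n^{\ast 2n})\,\be_1
 =\beta_n\ast\cdots\ast\beta_1 .
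\]
Hence \eqref{eq:mmp} extends to $p=2n$ if and only if $\beta_n=0$.
\end{prop}

\begin{proof}
Eq.~\eqref{eq:chain} requires only that the defects of degree less than $d$
vanish, so it holds for $d=2n$. It gives
$E(0,2n,0)=E(n-1,2,n-1)\ast\beta_{n-1}\ast\cdots\ast\beta_1$. Multiply the
definition of $\bw_n^H$ on the right by $\mA\ast\bv_{n-1}$ and use
\eqref{eq:biorth} to obtain
\[
 \beta_n=\bw_{n-1}^H\ast\mA^{\ast2}\ast\bv_{n-1}
 -\alpha_{n-1}^{\ast2}-\beta_{n-1}.
\]
As $(\mT_n^{\ast2})_{n-1,n-1}=\alpha_{n-1}^{\ast2}+\beta_{n-1}$, the
right-hand side is $E(n-1,2,n-1)$.
\end{proof}

\subsection{Breakdown}

A breakdown caused by the vanishing of a new vector is called lucky, since the
reduction is then exact \cite[Section 3.2]{GisPoz23}.

\begin{prop}
Under the assumptions of Theorem~\ref{thm:mmp}, if $\widehat{\bv}_n=0$ or
$\bw_n^H=0$, then \eqref{eq:mmp} holds for every $p\geq0$.
\end{prop}

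\begin{proof}
Together with \eqref{eq:rec}, the first condition gives
$\mA\ast\mV_n=\mV_n\ast\mT_n$, and the second gives
$\mW_n^H\ast\mA=\mT_n\ast\mW_n^H$. In either case, \eqref{eq:biorth} yields
$\mW_n^H\ast\mA^{\ast p}\ast\mV_n=\mT_n^{\ast p}$ for all $p\geq0$. Now take
the $(0,0)$ entry.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples, we write $m_p:=\bw^H(\mA^{\ast p})\,\bv$ and take $n=2$.

\begin{exm}[The first three steps of the induction]
Assume that $\beta_1$ is $\ast$-invertible. The equations $E(0,1,0)=0$,
$E(1,1,0)=0$ and $E(1,1,1)\ast\beta_1=0$ read
\begin{gather*}
 m_1=\alpha_0,\qquad m_2-\alpha_0\ast m_1=\beta_1,\\
 m_3-\alpha_0\ast m_2-m_2\ast\alpha_0+\alpha_0\ast m_1\ast\alpha_0
 =\alpha_1\ast\beta_1 .
\end{gather*}
Each contains one new moment. Solving them in turn gives
\[
 m_1=\alpha_0,\qquad m_2=\alpha_0^{\ast2}+\beta_1,\qquad
 m_3=\alpha_0^{\ast3}+\alpha_0\ast\beta_1+\beta_1\ast\alpha_0
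 +\alpha_1\ast\beta_1,
\]
which are the $(0,0)$ entries of $\mT_2$, $\mT_2^{\ast2}$ and
$\mT_2^{\ast3}$. No orthogonality relation has been used, and no factors have
been commuted.
\end{exm}

\begin{exm}[A constant matrix]
The first example of \cite[Section 4]{GisPoz23} has $\bv=\bw=(1,0,0)^H$ and
\[
 \widetilde{\mA}=\begin{pmatrix}-1&1&1\\1&0&1\\1&1&-1\end{pmatrix},\qquad
 \mT_2=\begin{pmatrix}-\Theta&1_\ast\\
 2\Theta^{\ast2}&\tfrac12\Theta\end{pmatrix},\qquad
 \beta_2=\tfrac14\Theta^{\ast2}.
\]
For $p=0,\dots,4$, the moment $m_p$ equals $\Theta^{\ast p}$ times
$1,-1,3,-4,10$, respectively. The corresponding factors for
$(\mT_2^{\ast p})_{0,0}$ are $1,-1,3,-4,\tfrac{19}{2}$. The first four moments
agree, and the next ones differ by
$\tfrac12\Theta^{\ast4}=\beta_2\ast\beta_1$, in accordance with
Proposition~\ref{prop:next}.
\end{exm}

\section{Outlook: Discretized versions}\label{sec:outlook}

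Section~\ref{sec:proof} uses only the ring axioms, the normalization
$\bw_0^H\ast\bv_0=1_\ast$, and the invertibility of
$\beta_1,\dots,\beta_{n-1}$. Under these last two conditions,
Theorem~\ref{thm:mmp} therefore holds for any square matrix over any
associative ring with identity. The ring $\mathbb{C}$ gives the classical
non-Hermitian Lanczos algorithm. Discretizing time on $M$ points leads to the
ring $\mathbb{C}^{M\times M}$, and gives \cite[Theorem 2]{CipEtAl22} when the
optional scaling matrices of that paper are the identity. These statements
concern exact arithmetic; we make no claim about rounding errors.

\section{Conclusion}\label{sec:conc}

Whenever the $\ast$-Lanczos algorithm runs long enough to define $\mT_n$, its
matching moment property follows from the defining formulas by one induction.
The recurrences tie together all defects of a given degree, and each of the
$2n-1$ computed coefficients makes the defects of one degree vanish. The same
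induction delivers the biorthogonality of the Lanczos vectors, which no longer
needs a proof of its own.

\end{document}
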